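# Optimal upper bounds on the log partition function, by reduction to MAP

Claude

*Autonomous unpublished manuscript*

### Abstract

How tight can an efficiently computable upper bound on the log partition function be? We show that, for models with arbitrary node potentials, the answer is the same as for the maximum a posteriori (MAP) value. Given any discrete graphical model on $N$ nodes, we construct a random model, larger by a constant factor, with two properties: (i) *it uses the same types of interaction, with the same total weight;* and (ii) *its MAP value is within $\varepsilon N$ of the original log partition function*. No assumption is made on the graph, the temperature or the signs of the interactions, and hard constraints are allowed. Every convex relaxation of MAP therefore yields an upper bound on the log partition function with the same guarantee. In particular, for every finite family of bounded interactions, one semidefinite program attains the smallest worst-case additive error possible in polynomial time, assuming the Unique Games Conjecture.

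## 1 Introduction

Summation and maximization are the two basic computations on a graphical model. Both are intractable in general, and both are commonly attacked by convex relaxation. For maximization, the power of this approach is well understood. We know which families of interactions are solved exactly by linear programming [11, 20]. Assuming the Unique Games Conjecture (UGC) [9], we also know that a basic semidefinite program gives the best possible approximation for every family [15].

For summation, much less is known. Wainwright, Jaakkola and Willsky [21] bounded the log partition function using convex combinations of trees, and found the tightest bound of that form. Later bounds use semidefinite constraints [22] or convex hierarchies [18, 7]. The guarantees for hierarchies concern dense or mean-field models, while those for trees deteriorate with the degree [3]. Recently, Liu and Yin [12] showed that binary log-supermodular models admit error $\varepsilon N$ in polynomial time, and even relative approximation of the partition function in subexponential time. Their argument relies on the concavity of the Lovász extension, which holds only in that class.

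One would like to import the theory of maximization through a reduction. Hashing [19, 4] does reduce summation to maximization, but it adds parity constraints, which destroy the structure that relaxations exploit. Random perturbation of the node potentials [1, 5] preserves this structure, but its error can be of order $N$, like that of the trivial estimate.

Here we give a reduction that preserves the interactions and has error $\varepsilon N$. The starting point is an identity of Hazan and Jaakkola [5], which also underlies [12]. It expresses the log partition function through $N$ alternations of expectation and maximization. Our main observation is that, for *every* distribution, a *constant* number of alternations is nearly enough. A constant number of alternations can then be unrolled into a single MAP problem.

Throughout, the interactions come from a prescribed family and the node potentials are unrestricted. This is the usual situation when a model is conditioned on local observations. Our bounds are randomized, and hold with high probability.

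Section 2 defines the bounds. Section 3 proves their accuracy and reduces them to MAP. Section 4 deduces an equivalence between the two computational problems, and Section 5 identifies the optimal convex bounds. Section 6 discusses what remains open.

## 2 Notation and set-up

Let $V$ be a set of $N$ nodes, each carrying a variable in $\mathcal X=\{0,\dots,m-1\}$, where $m\ge2$ is fixed. A *model* $\theta$ specifies a function

$$f_\theta(x)=\sum_{s\in V}\theta_s(x_s)+\sum_a w_a\,\psi_a(x_{S_a}).$$

The node potentials $\theta_s:\mathcal X\to\mathbb R$ are arbitrary. Each factor $a$ has a weight $w_a>0$, a tuple $S_a$ of nodes (repetitions allowed), and a *type* $\psi_a$ with values in $\mathbb R\cup\{-\infty\}$. If all types lie in a set $\Gamma$, we call $\theta$ a *$\Gamma$-model*. Its total weight is $W=\sum_a w_a$. The log partition function and the MAP value are

$$\Phi(\theta)=\log\sum_x e^{f_\theta(x)},\qquad M(\theta)=\max_x f_\theta(x).$$

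They satisfy

$$M(\theta)\le\Phi(\theta)\le M(\theta)+N\log m. \tag{1}$$

If $f_\theta\equiv-\infty$, then all values constructed in Sections 2 and 3 equal $-\infty$, so we exclude this case there. We write $H$, $I$ and $D(\cdot\|\cdot)$ for entropy, mutual information and relative entropy. By the Gibbs variational principle, every random configuration $X$ satisfies

$$\mathbb E f_\theta(X)+H(X)\le\Phi(\theta). \tag{2}$$

A *Gumbel vector* $\gamma\in\mathbb R^{\mathcal X}$ has independent standard Gumbel entries, shifted to have mean zero. Its basic property is

$$\mathbb E\max_{j}\,[z_j+\gamma(j)]=\log\sum_j e^{z_j}. \tag{3}$$

### 2.1 Staged maximization

Fix an integer $k\ge1$ and an ordering $\pi=(\pi_1,\dots,\pi_N)$ of $V$. Put $n_t=\lfloor tN/k\rfloor$, and cut $V$ into blocks

$$B_t=\{\pi_i: n_{t-1}<i\le n_t\},\qquad t=1,\dots,k.$$

Let $\gamma_1,\dots,\gamma_N$ be independent Gumbel vectors. The *noise of stage $t$* is the random function

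$$\gamma^{(t)}(y)=\sum_{n_{t-1}<i\le n_t}\gamma_i(y_{\pi_i}),\qquad y\in\mathcal X^{B_t}.$$

A *staged rule* is a random configuration $X$ such that each $X_{B_t}$ is a function of $\gamma_1,\dots,\gamma_{n_t}$. Define

$$U_k(\theta;\pi)=\max_{X\text{ staged}}\ \mathbb E\Big[f_\theta(X)+\sum_{i=1}^N\gamma_i(X_{\pi_i})\Big]. \tag{4}$$

By backward induction, the maximum is attained and equals $F_0$, where

$$F_k=f_\theta,\qquad F_{t-1}(x)=\mathbb E\max_{y\in\mathcal X^{B_t}}\big[\gamma^{(t)}(y)+F_t(x,y)\big]. \tag{5}$$

For $k=1$, this is the perturb-and-MAP bound of [5].

**Example 1 (Tied pairs).** Let $m=2$, and let the model consist of $N/2$ disjoint hard constraints $x_s=x_{s'}$. Then $\Phi=(N/2)\log2$. A pair split between two blocks contributes exactly $\log2$ to (4), because its value is chosen before the second Gumbel vector is seen. A pair inside one block contributes $\frac12\mathbb E|L_1+L_2|=1$, where $L_1,L_2$ are independent standard logistic variables. Thus $U_1=N/2$ has error of order $N$. For a random ordering, the expected error of $U_k$ is $O(N/k)$.

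### 2.2 Basic form of upper bound

The following lemma restates the identity of [5].

**Lemma 1.** *For all $k$ and $\pi$, we have $\Phi(\theta)\le U_k(\theta;\pi)$.*

*Proof.* Let $\Phi_i(j_1,\dots,j_i)$ be the logarithm of the sum of $e^{f_\theta}$ over configurations taking these values at $\pi_1,\dots,\pi_i$. Choose $X_{\pi_i}$ to be a value $j$ maximizing $\gamma_i(j)+\Phi_i(X_{\pi_1},\dots,X_{\pi_{i-1}},j)$. This is a staged rule. Along it, (3) gives $\mathbb E[\gamma_i(X_{\pi_i})+\Phi_i]=\mathbb E\,\Phi_{i-1}$. Summing over $i$ shows that its value is $\Phi_0=\Phi(\theta)$. $\square$

## 3 Accuracy of the upper bounds

We first show that a bounded number of stages suffices. We then replace the expectations in (5) by averages over a bounded number of samples.

### 3.1 A constant number of stages

**Theorem 1 (Uniform accuracy).** *Let $0<\eta\le1/2$ and $k\ge\eta^{-3}e^{1/\eta}$. For every model $\theta$, a uniformly random ordering satisfies*

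$$\mathbb E_\pi U_k(\theta;\pi)\le\Phi(\theta)+N\eta\,\big[m+(2+\log m)\log(1/\eta)\big].$$

**Remarks:** (1) For large $k$, the choice $\eta=2/\log k$ gives error $O(N\log\log k/\log k)$. The constant depends only on $m$, and $f_\theta$ may be any function on $\mathcal X^V$.

(2) The proof shares an idea with the pinning lemma [14, 17]: a conditional marginal is a bounded martingale, so it changes appreciably during only a few blocks. That lemma needs the ordering to be independent of the configuration. Here the maximizing rule knows the ordering, and may arrange for each marginal to change just before its node is reached. We show that it can do this for only a few nodes. The reason is that the configuration carries at most $N\log m$ nats about the ordering.

*Proof of Theorem 1:* Draw $\pi$ uniformly and independently of $\gamma_1,\dots,\gamma_N$, and let $X$ be the output of an optimal staged rule for $\pi$. All probabilities refer to this joint law. By (2) and (4), it suffices to prove

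$$\sum_i\mathbb E\,\gamma_i(X_{\pi_i})\le H(X)+N\eta\,\big[m+(2+\log m)\log(1/\eta)\big]. \tag{6}$$

Consider an observer who learns the nodes and their values one at a time. Set

$$Y_i=(\pi_1,X_{\pi_1},\dots,\pi_i,X_{\pi_i}),\qquad P_s^i(j)=\Pr(X_s=j\mid Y_i).$$

For each $s$, the vectors $P^0_s,\dots,P^N_s$ form a martingale. For a position $n_{t-1}<i\le n_t$, write $b(i)=n_{t-1}$.

*Step 1: a lower bound on the entropy.* The law of $X$ given $Y_i$ is supported on configurations with the observed value at $\pi_i$. Under the law of $X$ given $Y_{i-1}$, this set has probability $P^{i-1}_{\pi_i}(X_{\pi_i})$. The relative entropy between the two laws is therefore at least $-\log P^{i-1}_{\pi_i}(X_{\pi_i})$. Since $Y_N$ determines $X$,

$$H(X)=\sum_i I(X;Y_i\mid Y_{i-1})\ge\sum_i\mathbb E\big[-\log P^{i-1}_{\pi_i}(X_{\pi_i})\big]. \tag{7}$$

*Step 2: an upper bound on the noise term.* Define the probability vector

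$$\rho_i(j)=\frac{P^{b(i)}_{\pi_i}(j)+\eta}{1+m\eta}.$$

Because the rule is staged, $\rho_i$ is a function of $\pi$ and $\gamma_1,\dots,\gamma_{b(i)}$. It is thus independent of $\gamma_i$, and (3) gives $\mathbb E\max_j[\gamma_i(j)+\log\rho_i(j)]=0$. Hence

$$\mathbb E\,\gamma_i(X_{\pi_i})\le\mathbb E\big[-\log\rho_i(X_{\pi_i})\big]. \tag{8}$$

Let $A_i$ be the set of unrevealed nodes whose marginals have moved since the current block began:

$$A_i=\big\{s\notin\{\pi_1,\dots,\pi_{i-1}\}:\ \|P_s^{i-1}-P_s^{b(i)}\|_2>\eta\big\}.$$

This set is determined by $Y_{i-1}$. For every $j$, the quantity $\log\big(P^{i-1}_{\pi_i}(j)/\rho_i(j)\big)$ is at most $m\eta$ if $\pi_i\notin A_i$, and at most $m\eta+\log(1/\eta)$ in any case. Combining (7) and (8) yields

$$\sum_i\mathbb E\,\gamma_i(X_{\pi_i})\le H(X)+m\eta N+\log(1/\eta)\sum_i\Pr(\pi_i\in A_i). \tag{9}$$

*Step 3: the sets $A_i$ are small.* Martingale increments are orthogonal, so

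$$\sum_t\mathbb E\|P_s^{n_t}-P_s^{n_{t-1}}\|_2^2\le1\qquad\text{for every }s.$$

The set $A_i$ is empty at the first position of a block. Each block has at most $N/k$ other positions. At each of them, the mean squared displacement is at most that over the whole block. Markov's inequality now gives

$$\sum_i\mathbb E|A_i|\le\frac{N^2}{k\eta^2}. \tag{10}$$

*Step 4: the ordering rarely hits these sets.* Let $q_i$ be the law of $\pi_i$ given $Y_{i-1}$, and let $u_i$ be uniform on the $N-i+1$ unrevealed nodes. Since $Y_{i-1}$ is a function of $(\pi_1,\dots,\pi_{i-1},X)$,

$$\sum_i\mathbb E\,D(q_i\|u_i)=\log N!-\sum_iH(\pi_i\mid Y_{i-1})\le\log N!-H(\pi\mid X)=I(\pi;X)\le N\log m. \tag{11}$$

The variational formula for relative entropy, applied to $\eta^{-1}\mathbf 1_{A_i}$, gives

$$q_i(A_i)\le\eta\,\big[D(q_i\|u_i)+e^{1/\eta}u_i(A_i)\big].$$

Fewer than $\eta N$ positions have $N-i+1<\eta N$. At all other positions, $u_i(A_i)\le|A_i|/(\eta N)$. By (10) and (11),

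$$\sum_i\Pr(\pi_i\in A_i)\le\eta N+\eta\Big[N\log m+\frac{e^{1/\eta}N}{k\eta^3}\Big]\le\eta N(2+\log m).$$

Substitution into (9) proves (6). $\square$

### 3.2 Reduction to a single MAP problem

We unroll (5) along a tree of samples, as in sparse sampling for Markov decision processes [8]. A different replicated model was used in [6] to obtain lower bounds on $\Phi$.

Draw a uniform ordering $\pi$, and take the complete $K$-ary tree of depth $k$. Give each tree vertex $v$ at depth $t\ge1$ its own copy $x^v\in\mathcal X^{B_t}$ of the variables of block $B_t$. Give it also an independent copy $\gamma^v$ of the noise $\gamma^{(t)}$. The variables along the path to a leaf $\ell$ form a full configuration $x^{[\ell]}$. The *unrolled model* $\theta^\sharp$ is defined by

$$f_{\theta^\sharp}=K^{-k}\sum_{\text{leaves }\ell}f_\theta(x^{[\ell]})+\sum_{t=1}^kK^{-t}\sum_{\operatorname{depth}(v)=t}\gamma^v(x^v). \tag{12}$$

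The noise affects only node potentials, and each original factor becomes $K^k$ factors of weight $K^{-k}w_a$. Thus, if $\theta$ is a $\Gamma$-model of total weight $W$, so is $\theta^\sharp$.

**Theorem 2 (Summation reduces to maximization).** *For all $\varepsilon,\delta\in(0,1)$ there are integers $k,K$, depending only on $m,\varepsilon,\delta$, such that every model satisfies*

$$\Pr\big(\,|M(\theta^\sharp)-\Phi(\theta)|\le\varepsilon N\,\big)\ge1-\delta.$$

*Moreover, the upper bound $\Phi(\theta)\le M(\theta^\sharp)+\varepsilon N$ fails with probability at most $\delta e^{-N}$.*

**Remarks:** (1) For fixed $m$ and $\delta$, the model grows by the factor $K^k=\exp\exp\big(O(\varepsilon^{-1}\log(2/\varepsilon))\big)$.

(2) The random choices do not depend on $\theta$. Once they are fixed, the parameters of $\theta^\sharp$ are affine in those of $\theta$.

(3) The reduction can preserve the graph instead of the factor types. Merging all copies of each node into one variable gives a model on the original graph, with a larger alphabet of constant size.

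The proof uses a standard concentration estimate.

**Lemma 2.** *There is a constant $c=c(m)$ with the following property. Let $h$ be a real function of independent Gumbel vectors such that $|h(\gamma)-h(\gamma')|\le\sum_i\beta_i\|\gamma_i-\gamma_i'\|_\infty$, where $0\le \beta_i\le1$. Then*

$$\log\mathbb E\,e^{\lambda(h-\mathbb Eh)}\le c\lambda^2\sum_i\beta_i^2\qquad\text{for }|\lambda|\le1/2.$$

*Proof.* The $i$th Doob martingale increment of $h$ is at most $\beta_i\zeta_i$ in absolute value, where $\zeta_i=\|\gamma_i\|_\infty+\mathbb E\|\gamma_i\|_\infty$ is independent of the earlier vectors. Since $e^z\le1+z+\frac12z^2e^{|z|}$, its conditional moment generating function is at most $1+c\lambda^2\beta_i^2$, where $c=\frac12\mathbb E[\zeta_1^2e^{\zeta_1/2}]$. This constant is finite because Gumbel tails are $O(e^{-|z|})$. Multiply over $i$. $\square$

*Proof of Theorem 2:* Condition on $\pi$, assume $K\ge4$, and put $\lambda=K^{-1/2}$. For a tree vertex $u$ at depth $t$ and an assignment $x$ to $B_1\cup\dots\cup B_t$, define $\widehat F_u(x)=f_\theta(x)$ if $t=k$, and otherwise

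$$\widehat F_u(x)=\frac1K\sum_{v\text{ child of }u}\max_y\big[\gamma^v(y)+\widehat F_v(x,y)\big].$$

Then $M(\theta^\sharp)=\widehat F_{\rm root}$. Both $\widehat F_u(x)$ and $F_t(x)$ are finite exactly when $x$ extends to a configuration with $f_\theta>-\infty$. We consider only such $x$.

*Bias.* The function $\widehat F_v$ is independent of $\gamma^v$. Jensen's inequality and backward induction therefore give $\mathbb E\widehat F_u(x)\ge F_t(x)$.

For the other direction, put

$$Z_u=\max_x\big[\widehat F_u(x)-F_t(x)\big],\qquad h_x(\gamma)=\max_y\big[\gamma(y)+F_{t+1}(x,y)\big].$$

By (5), $\mathbb Eh_x=F_t(x)$. Summing over the children $v$ of $u$, we have

$$Z_u\le\frac1K\sum_vZ_v+\max_x\frac1K\sum_v\big[h_x(\gamma^v)-\mathbb Eh_x\big].$$

The last maximum is over at most $m^N$ assignments, and each sum depends on at most $KN$ Gumbel vectors. By Lemma 2, its expectation is at most

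$$\frac{N\log m+c\lambda^2KN}{\lambda K}=\frac{(c+\log m)N}{\sqrt K}.$$

Since $Z_u=0$ at the leaves,

$$0\le\mathbb E[M(\theta^\sharp)\mid\pi]-U_k(\theta;\pi)\le\frac{k(c+\log m)N}{\sqrt K}. \tag{13}$$

*Fluctuations.* Apply Lemma 2 to $K\,M(\theta^\sharp)$. A Gumbel vector at depth $t$ has coefficient $K^{1-t}$, so the squared coefficients sum to $\sum_t|B_t|K^{2-t}\le KN$. For either sign,

$$\Pr\Big(\pm\big(M(\theta^\sharp)-\mathbb E[M(\theta^\sharp)\mid\pi]\big)>\varepsilon N/3\ \Big|\ \pi\Big)\le\exp\big(cN-\sqrt K\,\varepsilon N/3\big). \tag{14}$$

*Choice of parameters.* Choose $k$ so that the error in Theorem 1 is at most $\varepsilon\delta N/6$. By Lemma 1 and Markov's inequality, $0\le U_k(\theta;\pi)-\Phi(\theta)\le\varepsilon N/3$ with probability at least $1-\delta/2$. Next choose $K$ so that the right side of (13) is at most $\varepsilon N/3$ and that of (14) is at most $\delta e^{-N}/4$. The first claim follows. The second uses only Lemma 1, the left inequality of (13), and (14), all of which hold for every $\pi$. $\square$

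## 4 Algorithms from MAP relaxations

From now on, $\Gamma$ is a fixed finite set of types, and all finite input values are rationals written in binary. An *efficient algorithm* is a randomized polynomial-time algorithm that meets its guarantee with probability at least $3/4$. Taking medians increases this probability. The Gumbel entries need only constant precision, since changing each by at most $\xi$ changes (12) by at most $\xi N$.

To treat different guarantees together, assign to each $\psi\in\Gamma$ a function $\psi'\ge\psi$. Let $\theta'$ be the model obtained from $\theta$ by replacing each type $\psi$ with $\psi'$, keeping the weights and node potentials. An upper bound for $\theta$ can then be judged by whether it stays below the true value for $\theta'$. The choice $\psi'=\psi$ asks for exactness, and $\psi'=\psi+g$ allows additive error $gW$. Rescaling $\psi$ allows a change in the strength of the interactions.

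**Theorem 3 (Equivalence).** *For every $\Gamma$ and every assignment $\psi\mapsto\psi'$, the following statements are equivalent.*

*(a) For every $\varepsilon>0$, an efficient algorithm maps each $\Gamma$-model $\theta$ to a number $B$ with*

$$\Phi(\theta)\le B\le\Phi(\theta')+\varepsilon N.$$

*(b) An efficient algorithm maps each $\Gamma$-model $\theta$ and rational $\xi>0$ to a number $A$ with*

$$M(\theta)\le A\le M(\theta')+\xi.$$

**Remark:** The usual relaxations maximize a linear function of the parameters over a fixed set of pseudomarginals. For such a relaxation and fixed random choices, the bound constructed below is convex in the node potentials and weights, as $\Phi$ itself is.

*Proof of Theorem 3:* Assume (b). Unroll $\theta$ and $\theta'$ with the same random choices, so that $(\theta')^\sharp=(\theta^\sharp)'$. Apply Theorem 2 to both, with accuracy $\varepsilon/3$ and small $\delta$. Run the algorithm on $\theta^\sharp$ with $\xi=\varepsilon N/3$, and return $B=A+\varepsilon N/3$. With the required probability,

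$$\Phi(\theta)\le M(\theta^\sharp)+\varepsilon N/3\le B\le M\big((\theta')^\sharp\big)+2\varepsilon N/3\le\Phi(\theta')+\varepsilon N.$$

Conversely, assume (a) with $\varepsilon=1$. Multiply all weights and node potentials by an integer $\lambda\ge N(1+\log m)/\xi$, run the algorithm, and divide its output by $\lambda$. By (1), the result satisfies (b). $\square$

## 5 Optimal convex bounds

### 5.1 The best possible additive error

Suppose that the types in $\Gamma$ take values in $[0,1]$. Any finite family of real-valued types can be normalized in this way.

The *basic semidefinite relaxation* [15, 16] has a pseudomarginal $\tau_s$ for each node and a pseudomarginal $\tau_a$ on the nodes of each factor, with $\tau_a$ marginalizing to $\tau_s$. It also requires a positive semidefinite matrix $Q$, indexed by $\{\emptyset\}\cup(V\times\mathcal X)$, such that

$$Q_{\emptyset,\emptyset}=1,\qquad Q_{\emptyset,(s,j)}=\tau_s(j),\qquad Q_{(s,j),(s',j')}=\tau_a(x_s=j,\ x_{s'}=j')\quad\text{for }s,s'\in S_a.$$

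Let $\mathrm{SDP}(\theta)$ be the maximum of $\sum_s\mathbb E_{\tau_s}\theta_s+\sum_aw_a\mathbb E_{\tau_a}\psi_a$ under these constraints. Define the integrality gap

$$g(\Gamma)=\sup_\theta\frac{\mathrm{SDP}(\theta)-M(\theta)}{W},$$

where the supremum is over $\Gamma$-models with $W>0$. Entropy plays no part in this definition.

**Theorem 4 (Optimal upper bounds).**

*(a) For every $\varepsilon>0$, an efficient algorithm, which solves one semidefinite program, maps each $\Gamma$-model with $W>0$ to a number $B$ with*

$$\Phi(\theta)\le B\le\Phi(\theta)+\big(g(\Gamma)+\varepsilon\big)W.$$

*(b) Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If $g'<g(\Gamma)$, then no efficient algorithm achieves $\Phi(\theta)\le B\le\Phi(\theta)+g'W$ on all such models.*

**Remarks:** (1) When $W\gg N$, entropy is negligible, and (a) follows from (1). The main case is $W$ of order $N$, which includes sparse graphs at fixed temperature.

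(2) Part (b) rests on the following theorem of Raghavendra [15]. Let $\Lambda$ be a finite set of types with values in $[-1,1]$. Suppose that some $\Lambda$-model with zero node potentials and $W=1$ has SDP value $\sigma$ and MAP value $\mu$. Then, under the UGC, for every $\xi>0$ it is NP-hard to distinguish such models with $M\ge\sigma-\xi$ from those with $M\le\mu+\xi$.

*Proof of Theorem 4:* (a) We first remove weakly coupled nodes, so that the number of remaining nodes is $O(W)$. Let $r$ be the largest arity in $\Gamma$. Let $d_s$ be the total weight of the factors containing $s$, so that $\sum_sd_s\le rW$. Call $s$ *light* if $d_s\le\varepsilon/r$. At most $r^2W/\varepsilon$ nodes are not light.

Let $p$ be the product law on the light nodes with $p_s\propto e^{\theta_s}$, and put $c_0=\sum_{s\text{ light}}\log\sum_je^{\theta_s(j)}$. Write $G=\sum_aw_a\psi_a$. For every assignment to the other nodes, Jensen's inequality and the bounded differences inequality give

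$$0\le\log\mathbb E_pe^{G}-\mathbb E_pG\le\frac18\sum_{s\text{ light}}d_s^2\le\frac{\varepsilon W}8.$$

Let $\bar\theta$ be the model on the nodes that are not light, with the same node potentials and with types $\mathbb E_p\psi_a$. Then

$$0\le\Phi(\theta)-c_0-\Phi(\bar\theta)\le\varepsilon W/8.$$

Theorem 2, with accuracy $\varepsilon^2/(4r^2)$, gives $|M(\bar\theta^\sharp)-\Phi(\bar\theta)|\le\varepsilon W/4$ with the required probability.

We now rewrite $\bar\theta^\sharp$ as a $\Gamma$-model $\tilde\theta$. Add $m$ anchor nodes, where anchor $j$ has potential $0$ at the value $j$ and $-2W$ elsewhere. Expand each type $\mathbb E_p\psi_a$ as a convex combination of copies of $\psi_a$, with anchors in place of the light nodes. The total weight remains $W$. Every maximizer sets anchor $j$ to $j$, so $M(\tilde\theta)=M(\bar\theta^\sharp)$.

Put $B=c_0+\mathrm{SDP}(\tilde\theta)+\varepsilon W/2$. Since $0\le\mathrm{SDP}(\tilde\theta)-M(\tilde\theta)\le g(\Gamma)W$,

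$$\Phi(\theta)+\varepsilon W/8\le B\le\Phi(\theta)+g(\Gamma)W+3\varepsilon W/4.$$

The slack on each side absorbs the numerical error in computing $p$, $c_0$ and the SDP value.

(b) Choose a $\Gamma$-model with $W=1$ whose SDP value $\sigma$ and MAP value $\mu$ satisfy $\sigma-\mu>g'+3\xi$ for some $\xi>0$. Delete its isolated nodes, which contribute equally to both values. Absorb the node potentials into the factors by setting

$$\tilde\psi_a=\psi_a+\sum_{s\in S_a}\theta_s/d_s,$$

where the sum is over distinct nodes. This changes neither value. Choose a constant $C$ such that every $\tilde\psi_a/C$ takes values in $[-1,1]$.

Apply Raghavendra's theorem to these types with tolerance $\xi/C$. Multiply the resulting instances by $C$, and split off the node potentials again. It follows that it is NP-hard to distinguish $\Gamma$-models with $W=1$ and $M\ge\sigma-\xi$ from those with $W=1$ and $M\le\mu+\xi$.

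Given such a model, scale it by an integer $\lambda\ge N\log m/\xi$, and compute the supposed bound $B$. By (1), we have $B/\lambda\ge\sigma-\xi$ in the first case. In the second case, $B/\lambda\le\mu+2\xi+g'<\sigma-\xi$. This would place NP in BPP. $\square$

### 5.2 Linear programming bounds

We now allow hard constraints again. Let $\mathrm{LP}(\theta)$ be the value of the linear relaxation with one pseudomarginal for each factor and for each set of at most three nodes. These pseudomarginals must agree on all intersections and vanish on forbidden configurations.

Building on [11], Thapper and Živný [20] proved a dichotomy for models with arbitrary node potentials. For every $\Gamma$, either $\mathrm{LP}(\theta)=M(\theta)$ on all $\Gamma$-models, or computing $M$ on $\Gamma$-models is NP-hard.

**Corollary 1.** *For every $\Gamma$, one of the following holds.*

*(a) For every $\varepsilon,\delta\in(0,1)$ and every $\Gamma$-model, the bound $B=\mathrm{LP}(\theta^\sharp)+\varepsilon N$ satisfies $\Phi(\theta)\le B\le\Phi(\theta)+2\varepsilon N$ with probability at least $1-\delta$.*

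*(b) For every constant $C$, it is NP-hard to approximate $\Phi$ on $\Gamma$-models within $CN$.*

*Proof.* In the first case of the dichotomy, apply Theorem 2. In the second, let $q$ be a common denominator of the finite values of $f_\theta$, with polynomially many bits. Scale $\theta$ by an integer $\lambda>2q(C+\log m)N$. By (1), an approximation to $\Phi$ of the scaled model determines $M(\theta)$ exactly. $\square$

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, one linear program achieves error $\varepsilon N$ whenever any efficient algorithm does. For binary supermodular types, tractability at this accuracy is already due to [12]. A related classification for relative approximation appears in [2].

**Example 2 (Potts model with arbitrary fields).** Consider

$$f_\theta(x)=\sum_s\theta_s(x_s)-\sum_{(s,s')\in E}w_{ss'}\mathbf 1[x_s\ne x_{s'}],\qquad w_{ss'}>0,$$

on any graph. Let $\theta'$ have the same fields and half the couplings. Let $R(\theta)$ be the value of the linear relaxation over the locally consistent node and edge pseudomarginals used in [21].

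Kleinberg and Tardos [10] round any such pseudomarginals to a random configuration $X$ with $X_s\sim\tau_s$ and

$$\Pr(X_s\ne X_{s'})\le\|\tau_s-\tau_{s'}\|_1\le2\,\tau_{ss'}(x_s\ne x_{s'}).$$

Hence $M(\theta)\le R(\theta)\le M(\theta')$. By Theorem 2, the bound $B=R(\theta^\sharp)+\varepsilon N$ satisfies

$$\Phi(\theta)\le B\le\Phi(\theta')+2\varepsilon N$$

with probability at least $1-2\delta$. Up to $2\varepsilon N$, its error is no larger than the effect of halving the couplings, at every temperature and every degree.

Under the hypotheses of Theorem 4(b), the factor $2$ cannot be replaced by any $\alpha<2-2/m$. Otherwise Theorem 3 would give an $\alpha$-approximation to the value of uniform metric labeling. Under the UGC, it is NP-hard to beat the integrality gap of the linear relaxation of that problem [13], and this gap is at least $2-2/m$ [10].

## 6 Conclusions

Up to $\varepsilon N$, the entropy of any discrete model can be accounted for by a bounded number of copies of the model in random fields. The log partition function therefore inherits the approximation theory of MAP, including its optimal convex relaxations.

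These results classify what is possible in polynomial time, but they do not yet give practical algorithms. The constant in Theorem 2 is doubly exponential in $1/\varepsilon$, up to a logarithmic factor. In particular, we do not obtain a fully polynomial approximation scheme for the partition function. The bounds are also randomized, and it would be useful to have deterministic certificates of the same quality.

The optimality in Theorem 4 is a worst-case statement over graphs, weights and fields, and its hard instances have large weighted degrees. Better bounds may exist when the degree and temperature are both fixed, or when the fields are restricted. We leave the optimal error in those settings open.
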